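# What It Costs to Round: Hardness of Approximating Rounding Rank and Sign Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary matrix can often be obtained by rounding a real matrix of much smaller rank. The least such rank, the rounding rank, is within one of the sign rank and is NP-hard to compute exactly. Can it at least be approximated? Would it help to settle for its square or its cube? We prove that for every $C$ and every sufficiently large constant $k$, it is NP-hard to distinguish rounding rank at most $k$ from rounding rank greater than $k^C$. For $n\times n$ matrices, no polynomial-time algorithm has approximation ratio $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms. Under the Exponential Time Hypothesis, none has ratio $n^{c/\log\log n}$ for some $c>0$. It also follows that unbounded-error communication complexity is NP-hard to approximate within any constant factor.

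## I. Introduction

An analyst who embeds binary data has to choose a dimension. If the data are to be recovered by thresholding inner products, the least dimension that works is the *rounding rank* of Neumann, Gemulla, and Miettinen [1]. They found that real data can have a rounding rank far below the ordinary rank. They also found that different algorithms return very different estimates, and they named better algorithms as the main direction for further work.

How good can such algorithms be? The published hardness results concern the exact value. They leave room for an algorithm that always comes within a factor of two, which would be enough for most uses. The best published guarantee for an $n\times n$ matrix, however, is a ratio of $O(n/\log n)$.

In this paper we show that, in the worst case, even very coarse estimates are out of reach. Unless P = NP, no polynomial-time algorithm returns an upper bound that is always at most a fixed power of the rounding rank. Under stronger standard assumptions, the ratio must be almost polynomial in $n$. The NP-hardness persists when $n^{2-\varepsilon}$ entries may be reconstructed incorrectly.

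Two things make such a result difficult to obtain. The matrix has no missing entries, so a reduction must write down all of it without knowing the solution it encodes. Moreover, geometric gadgets that are rigid in the plane lose their rigidity when spare dimensions are available.

We use the hidden solution as a *hash function*. Each entry of our matrix says whether a short formal sum cancels, which the reduction can decide by itself. A proper 3-coloring of a given graph yields a few characters that test all these sums at once, and hence a decomposition of small rank. Our main work is the converse: a decomposition of polynomially larger rank must still contain such characters, and they yield a nearly proper coloring.

## II. Definitions, Background, and Results

We first fix notation and review earlier work. We then state the main theorem and derive its consequences.

### A. Definitions

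**Rounding rank.** The matrix $\operatorname{round}(A)$ has a one where $A$ is at least $1/2$ and a zero elsewhere. For a binary matrix $B$,
$$\operatorname{rrank}(B)=\min\{\operatorname{rank}A:\operatorname{round}(A)=B\}.$$
An algorithm has *ratio* $\rho$ if it returns a number between $\operatorname{rrank}(B)$ and $\rho\cdot\operatorname{rrank}(B)$. It need not return a decomposition.

**Sign rank.** The sign rank $\operatorname{srank}(B)$ is the least rank of a real matrix that is positive on the ones of $B$ and negative on its zeros. Scaling and shifting give
$$\operatorname{rrank}(B)\le\operatorname{srank}(B)\le\operatorname{rrank}(B)+1.$$

**Norms.** Finite sets carry the uniform measure, so $\|\cdot\|_2$ is a root mean square, also for vector-valued functions. We view a matrix as a function of two arguments. Its *nuclear norm* $\|M\|_*$ is the minimum of $\sum_i\|f_i\|_2\|f_i'\|_2$ over all representations $M(a,b)=\sum_i f_i(a)f_i'(b)$. If $M=M'+M''$, then projecting both terms onto the column space of $M$ gives
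$$\|M\|_*\le\sqrt{\operatorname{rank}M}\,\|M'\|_2+\|M''\|_*. \tag{1}$$
Logarithms are to base two.

### B. Related Work

The logarithm of the sign rank equals the unbounded-error communication complexity up to an additive constant [2]. Deciding whether the sign rank is at most three is NP-hard [3], [4], and so is computing the dot-product dimension of a graph [5]. The $O(n/\log n)$-approximation is due to Alon, Moran, and Yehudayoff [6]. Kunisky and Yu [7] prove sum-of-squares lower bounds for certifying large sign rank.

More is known about related ranks. If all entries of the real matrix must have comparable magnitude, semidefinite programming approximates its least rank up to a polynomial in the optimum and $\log n$ [8]. Boolean rank is hard to approximate within $n^{1-\varepsilon}$ [9], but large Boolean rank does not imply large rounding rank. The hardness results for matrix completion [10] and minrank [11] use entries that are left unspecified.

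Our proof borrows several ideas. We normalize decompositions as Forster [12] does and, like Razborov and Sherstov [13], exploit the fact that their entries cannot then all be small. Our pointers are a version of Sherstov's pattern matrices [14]. Forcing small values by a nearly invisible change in an integer sum is in the spirit of [15], [16], and Bun and Juvekar [17] use a related smoothness argument. Decoding Fourier weights into strategies follows Håstad [18]. Our game resembles the games with advice of Khot, Minzer, and Safra [19]. The new step is Proposition 9, which extracts characters from a low-rank matrix that nearly vanishes on cancelling sums.

### C. Computational Complexity

**Theorem 1.** *For every integer $C\ge2$ there are constants $k_0,c_0$ and a deterministic algorithm with the following property. Given a 3-CNF formula of length $N\ge2$ and an integer $k\ge k_0$, it runs in time $N^{c_0\log k}$ and outputs a square binary matrix $B$ such that:*

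1. *if the formula is satisfiable, then $\operatorname{rrank}(B)\le k$;*
2. *otherwise, $\operatorname{rrank}(B)>k^C$.*

We prove the theorem in Sections III–V.

**Corollary 2.**

1. *For every $C$ and every sufficiently large constant $k$, it is NP-hard to distinguish $\operatorname{rrank}(B)\le k$ from $\operatorname{rrank}(B)>k^C$.*
2. *For every $\varepsilon>0$, no polynomial-time algorithm has ratio $2^{\log^{1-\varepsilon}n}$ on $n\times n$ matrices, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}N})$.*
3. *Under the Exponential Time Hypothesis, there is $c>0$ such that no polynomial-time algorithm has ratio $n^{c/\log\log n}$.*

*Proof.* For constant $k$ the reduction runs in polynomial time. For the other claims take $C=2$, so that any ratio up to $k$ decides satisfiability. Note that $\log n\le c_0\log k\log N$.

For the second claim let $\log k=\lceil\log N\rceil^{m}$ with an integer $m>1/\varepsilon$. Then $\log^{1-\varepsilon}n\le\log k$ for large $N$, and the running time is quasi-polynomial.

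For the third let $\log k=\lceil N^{1/5}\rceil$, and repeat rows and columns if needed so that $n\ge k$. Then $\log N\le5\log\log n$, so $k\ge n^{1/(5c_0\log\log n)}$. The total time is $2^{O(N^{1/4})}$. For formulas without repeated clauses, this is subexponential in the number of variables. ∎

The minimum-error problem of [1] asks for the closest matrix of rounding rank at most $k$. It remains hard when both the rank and the error are relaxed.

**Corollary 3.** *For every $C$, every $\varepsilon>0$, and every sufficiently large constant $k$, it is NP-hard to distinguish $n\times n$ matrices of rounding rank at most $k$ from those that differ in more than $n^{2-\varepsilon}$ entries from every matrix of rounding rank at most $k^C$.*

*Proof.* Replace each entry of the $n_0\times n_0$ matrix $B$ of Theorem 1 by a constant $m\times m$ block. Choose $m$ polynomial in $n_0$ with $m^2>(mn_0)^{2-\varepsilon}$. Suppose fewer than $m^2$ entries are changed, and pick a random copy of each row and each column. The expected number of changed entries picked is below one, so the changed matrix still contains $B$. ∎

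**Corollary 4.** *Corollary 2 also holds for sign rank, non-negative rounding rank, and the dot-product dimension of graphs. Given a communication matrix, its unbounded-error communication complexity is NP-hard to approximate within any constant factor.*

*Proof.* The first two quantities are within two of the rounding rank [1]. So is the dot-product dimension of the graph made of two cliques joined according to $B$, since one large extra coordinate for each side creates the cliques. Increasing $C$ in Theorem 1 absorbs these differences. By [2], the communication complexity is at most $\log k+O(1)$ in one case and at least $C\log k-O(1)$ in the other. ∎

### D. Tools

We use three published theorems.

**Gap coloring** (Petrank [20]). There are $\gamma>0$ and a polynomial-time map from 3-CNF formulas to graphs with the following property. Satisfiable formulas give 3-colorable graphs. For unsatisfiable formulas, every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.

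**Parallel repetition** (Raz [21]). For every $\eta>0$ there is $\theta\in(0,1]$ with the following property. If a two-player one-round game with at most nine answers per player has value at most $1-\eta$, then its $t$-fold repetition has value at most $2^{-\theta t}$.

**Isotropic position** (Forster [12]). Take a finite family of at least $K$ vectors in $\mathbb R^K$, any $K$ of which are linearly independent. After a suitable invertible linear map and normalization to unit length, the resulting vectors $\phi$ satisfy $\mathbb E\,\phi\phi^T=I/K$.

## III. The Reduction

In this section we construct the matrix and prove the first part of Theorem 1. Let $(V,E)$ be the graph given by gap coloring, with $V=\{1,\dots,|V|\}$.

### A. Parameters and a Game

Set
$$D=6C,\qquad r=99D,\qquad d=750D.$$
Let $s$ be the largest power of two with $s^5\le k$, and set
$$K=s^D,\qquad Q=K^{33}=s^{r/3}.$$
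Throughout, $k$ is sufficiently large in terms of $C$, and implied constants may depend on $C$. In particular, $k^C+1\le K$.

**The game.** The verifier picks a random edge $e$ and a random endpoint $v\in e$. With probability $1/2$ it sets $u=\{v\}$ and $\xi=0\in\mathbb F_3^d$. Otherwise it sets $u=e$ and picks $\xi\in\mathbb F_3^d$ uniformly.

The *row player* receives $(e,v,\xi)$ and colors $v$. The *column player* receives $u$ and colors its vertices. They win if they agree on $v$ and, when $u$ is an edge, its endpoints receive different colors.

**Lemma 5.** *If the formula is unsatisfiable, the game has value at most $1-\gamma3^{-d}/4$.*

*Proof.* The column player's answers on singletons form a coloring. Let $e$ be monochromatic under it. The answer on $e$ is either improper or differs from this coloring at an endpoint $v$. Hence the players lose on the row question $(e,v,0)$ together with one of $u=e$ and $u=\{v\}$. Given $e$, each of these events has probability at least $3^{-d}/4$. ∎

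Let $\theta$ be the corresponding constant from parallel repetition, and put $t=\lceil25\log K/\theta\rceil$. For an unsatisfiable formula, the $t$-fold game has value at most $K^{-25}$, even with shared randomness. Since $t=O(\log s)$, every fixed power of $t$ is eventually smaller than every fixed positive power of $s$.

### B. The Matrix

**Classes and characters.** A *class* is a tuple $\mathbf u=(u_1,\dots,u_t)$ of edges and singletons. Let $G_{\mathbf u}$ be the subgroup of $\mathbb F_3^{[t]\times V}$ supported on the coordinates $(j,v)$ with $v\in u_j$. Its characters are the maps
$$a\mapsto\exp\bigl(2\pi\mathrm i\,\langle\mathrm{col},a\rangle/3\bigr),$$
where $\mathrm{col}$ is a 3-coloring of these coordinates. We identify characters with colorings.

For each edge $u_j=\{v,v'\}$ with $v<v'$, let $\delta_j$ be $1$ at $(j,v)$, $-1$ at $(j,v')$, and $0$ elsewhere. Let $\Delta_{\mathbf u}$ be the set of these elements. A character $\chi$ is *proper* if $\chi(\delta)\ne1$ for all $\delta\in\Delta_{\mathbf u}$, that is, if it colors every edge $u_j$ properly. For proper $\chi$ and $\delta\in\Delta_{\mathbf u}$,
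$$\chi(z)+\chi(z+\delta)+\chi(z+2\delta)=0,\qquad\chi(\delta)+\chi(2\delta)=-1. \tag{2}$$

**Tables.** Let $\Omega$ be a set whose size is a prime power and at least $s$. Identify $\Omega$ with a field and $[s]$ with $s$ of its elements. A *table* over $\Omega$ is an affine function of the field, restricted to $[s]$. There are $|\Omega|^2$ tables. The entries of a random table are uniform and pairwise independent.

**Rows and columns.** A row $x$ consists of:

- a class $\mathbf e$ containing only edges;
- elements $a_1,\dots,a_d\in G_{\mathbf e}$;
- pointers $p,p'\in[s]^d$ and $p''\in[s]^r$.

A column $y$ consists of:

- a class $\mathbf u$;
- tables $g_1,\dots,g_d,g'_1,\dots,g'_d$ over $G_{\mathbf u}$;
- tables $g''_1,\dots,g''_r$ over $\{0,\dots,Q-1\}$.

We call the indices $i\in[d]$ *slots*. A row and a column determine the *content* $z_i$ of each slot and $r$ integer *weights* $w_q$:
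$$z_i=a_i+g_i(p_i)+g'_i(p'_i),\qquad w_q=g''_q(p''_q).$$
For a character $\chi$, put
$$X_\chi(x,y)=3\sum_{q=1}^rw_q+Q\sum_{i=1}^d\chi(z_i).$$

**Entries.** We set $B(x,y)=0$ if $u_j\subseteq e_j$ for all $j$ and $X_\chi(x,y)=0$ for every proper character $\chi$ of $G_{\mathbf e}$. Otherwise we set $B(x,y)=1$.

There are $(|V|+|E|)^t2^{O(t)}$ rows and columns at most, and each entry is found by trying $6^t$ characters. The running time is therefore $N^{O(\log k)}$. Repeating rows or columns makes the matrix square without changing its rounding rank. We ignore these copies below.

If $X_\chi(x,y)=0$, then $3\sum_qw_q/Q$ is a rational algebraic integer, and hence an integer. Since $Q$ is a power of two,
$$B(x,y)=0\quad\Longrightarrow\quad\sum_qw_q\equiv0\pmod Q. \tag{3}$$

### C. Colorable Graphs

We need to know that a short sum that does not cancel is nonzero for many characters. The proof of the following lemma is in the appendix.

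**Lemma 6.** *Let $|\Omega|=6$. Let $\Phi:\Omega^t\to\mathbb C$ be a linear combination of $m$ functions of the form $\prod_jf_j(\sigma_j)$, where no $f_j$ takes the value zero. If $\Phi\not\equiv0$, then $\Phi$ is nonzero on at least a $6^{1-m}$ fraction of $\Omega^t$.*

**Proposition 7.** *If the graph is 3-colorable, then $\operatorname{rrank}(B)\le k$.*

*Proof.* Fix a proper coloring $\mathrm{col}$. For $\sigma\in S_3^t$, let $\chi_\sigma$ be the character of $\mathbb F_3^{[t]\times V}$ that colors $(j,v)$ by $\sigma_j(\mathrm{col}(v))$. Its restriction to any $G_{\mathbf e}$ runs through exactly the proper characters as $\sigma$ varies.

Consider an entry with $u_j\subseteq e_j$ for all $j$. The function $\sigma\mapsto X_{\chi_\sigma}(x,y)$ vanishes identically if $B(x,y)=0$. Otherwise, by Lemma 6, it is nonzero on at least a $6^{-d}$ fraction of $S_3^t$.

This function is determined by the colors of the $2t$ endpoints, the $2td$ coordinates of the contents, and $\sum_qw_q$. So only $2^{O(t)}$ different functions occur. By a union bound, some set $\Sigma$ of $O(t)$ tuples meets the support of every nonzero one. Define
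$$A(x,y)=\sum_{j=1}^t\sum_{v\in u_j}\prod_{v'\in e_j}(v-v')^2+\sum_{\sigma\in\Sigma}|X_{\chi_\sigma}(x,y)|^2.$$
This matrix is non-negative and has the same zeros as $B$, so a positive multiple of it rounds to $B$.

The first sum has rank at most $5t$. We have $\chi(z_i)=\chi(a_i)\,\chi(g_i(p_i)+g_i'(p_i'))$, and there are $s^2$ pairs $(p_i,p_i')$. Thus each $X_{\chi_\sigma}$ has complex rank at most $rs+ds^2$, and
$$\operatorname{rank}A\le5t+|\Sigma|(rs+ds^2)^2\le s^5\le k.\qquad∎$$

## IV. Cancellation Forces Characters

We now show that a low-rank matrix that nearly vanishes on cancelling sums, and whose higher-order parts decay, must contain a proper character. Fix a class with at least one edge, and write $G$ and $\Delta$ for $G_{\mathbf u}$ and $\Delta_{\mathbf u}$. We study matrices $F(a,b)$ with $a,b\in G^d$. In this section the content of slot $i$ is $z_i=a_i+b_i$.

### A. Notation

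**Cancelling distributions.** For $\kappa\in\{0,\dots,r-1\}$, define a distribution $\mu_\kappa$ on pairs $(a,b)$ as follows.

1. Order the slots randomly. Split them into $3\kappa$ pairs followed by $(d-6\kappa)/3$ triples.
2. Choose a uniform $\delta\in\Delta$ for each pair and each triple.
3. Give each pair the contents $(\delta,2\delta)$. Give each triple the contents $(z,z+\delta,z+2\delta)$, with its own uniform $z\in G$.
4. Choose $a$ uniformly and put $b_i=z_i-a_i$.

The choices in the first two steps form the *layout*. There are at most $d!\,t^d$ layouts, all equally likely. The vector $b$ is uniform under $\mu_\kappa$. By (2), every proper $\chi$ satisfies
$$\sum_i\chi(z_i)=-3\kappa. \tag{4}$$

**Components.** Expand $F$ in the characters $\prod_i\alpha_i(a_i)\beta_i(b_i)$. For $S\subseteq[d]$, let $F^S$ be the part in which $(\alpha_i,\beta_i)\ne(1,1)$ exactly for $i\in S$. Averaging over both variables of a slot does not increase the rank. By inclusion and exclusion, $\operatorname{rank}F^S\le2^d\operatorname{rank}F$.

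Let $P_l^{\mathrm{pr}}F$ be the part of the expansion in which $\alpha_l=\beta_l$ and this character is proper.

### B. Substitutions

Let $L\subseteq[d]$. A *substitution* generates $(a,b)\in G^d\times G^d$ from an input $(a^\circ,b^\circ)\in G^L\times G^L$. Each slot $i$ follows one of three rules, fixed in advance:

- it copies $(a_i^\circ,b_i^\circ)$, which requires $i\in L$;
- it receives content $z_i=c_i+a_l^\circ+b_l^\circ$ for a specified $l\in L$;
- it receives content $z_i=c_i$.

The offsets $c_i$ may have any joint distribution that is independent of the input. Under the last two rules, $a_i$ is a fresh uniform element and $b_i=z_i-a_i$. The substitution defines an operator $R$ by $(RM)(a^\circ,b^\circ)=\mathbb E\,M(a,b)$.

**Lemma 8.** *Every substitution satisfies $\|RM\|_*\le\|M\|_*$.*

*Proof.* By convexity we may fix the offsets and assume $M(a,b)=f(a)f'(b)$. Let $I$ be the set of slots that do not copy. Write $f=\sum_\alpha f_\alpha\,\alpha(a_I)$, where $\alpha$ ranges over the characters of $G^I$ and $f_\alpha$ depends on the other slots. Expand $f'$ in the same way. Averaging over $a_I$ gives
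$$RM=\sum_\alpha f_\alpha(a^\circ)f'_\alpha(b^\circ)\,\alpha(z_I).$$
The last factor is a function of $a^\circ$ times a function of $b^\circ$, both of modulus one. Hence
$$\|RM\|_*\le\sum_\alpha\|f_\alpha\|_2\|f'_\alpha\|_2\le\|f\|_2\|f'\|_2.\qquad∎$$

### C. Finding a Proper Character

**Proposition 9.** *Let $F:G^d\times G^d\to[-1,1]$ have rank at most $K$. Suppose that*

1. $\mathbb E\,F\ge K^{-3}$;
2. $\|F^S\|_*\le K^3s^{-|S|/2}$ *for all $S\subseteq[d]$;*
3. $\mathbb E_{\mu_\kappa}|F|\le K^{-30}$ *for some $\kappa\in\{0,\dots,r-1\}$.*

*Then $\sum_l\|P_l^{\mathrm{pr}}F\|_2^2\ge K^{-20}$.*

*Proof.* We choose a component that dominates all components of higher order, and then isolate it by substitutions.

*Step 1: choosing the component.* Let $L$ maximize $s^{|L|/4}\|F^L\|_*$, and write $\nu=\|F^L\|_*$. Comparing with the empty set and using the first two assumptions, we get
$$K^{-3}\le s^{|L|/4}\nu\le K^3s^{-|L|/4}.$$
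Thus $s^{|L|/4}\le K^6$, and
$$|L|\le24D,\qquad\nu\ge K^{-9},\qquad\|F^S\|_*\le s^{-1/4}\nu\ \text{ whenever }|S|>|L|. \tag{5}$$

*Step 2: operators on one slot.* For a function $f$ on $G\times G$, define
$$(Pf)(a,b)=\mathbb E_{c\in G}\,f(a+c,b-c),\qquad(P_\delta f)(a,b)=\mathbb E_{j\in\mathbb F_3}(Pf)(a,b+j\delta).$$
The operator $P$ keeps the characters $\alpha(a)\beta(b)$ with $\alpha=\beta$. The operator $P_\delta$ keeps those that also have $\beta(\delta)=1$. Put
$$T=(I-P)+\sum_{\delta\in\Delta}P_\delta.$$
Its eigenvalue is $1$ when $\alpha\ne\beta$. When $\alpha=\beta$, it is $m(\beta)=|\{\delta\in\Delta:\beta(\delta)=1\}|$, which is zero exactly for proper $\beta$.

Let $\Lambda$ multiply $\alpha(a)\beta(b)$ by $1/m(\beta)$ if $\beta$ is neither trivial nor proper, and by zero otherwise. Put $T'=(I-P)+\Lambda P$. Then $T'$ annihilates constants, and $T'T=I-P^{\mathrm{pr}}$ on functions of mean zero.

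Applied to one slot of a matrix, $T'$ does not increase $\|\cdot\|_2$. It increases $\|\cdot\|_*$ by a factor of at most three. Indeed, $P$ is an average of row and column permutations, and $\Lambda$ is an $L_2$ contraction acting on the column variable alone.

*Step 3: a signed combination of substitutions.* Give each $l\in L$ five private helper slots $l_1,\dots,l_5$ outside $L$. We call these six slots the *gadget* of $l$. By (5), at least $6r$ slots lie outside the gadgets, and their number is divisible by three. Fix $\delta_0\in\Delta$. Fill the outside slots, independently of the input, with $3\kappa$ pairs and with triples as in $\mu_\kappa$, using $\delta_0$ throughout.

Write $z=a_l^\circ+b_l^\circ$. In each of the following ways to fill the gadget, the three slots not mentioned form an independent uniform triple with difference $\delta_0$.

- With coefficient $1$: slot $l$ copies its input, and $l_1,l_2$ receive contents $z+\delta_0$ and $z+2\delta_0$.
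- With coefficient $-1$: the same, except that slot $l$ only receives content $z$.
- For each $\delta\in\Delta$ and each three-element set $Y\subset\{l,l_1,l_2,l_3\}$: the slots of $Y$ receive contents $z+j\delta$, $z+(j+1)\delta$, $z+(j+2)\delta$, with $j\in\mathbb F_3$ uniform. The coefficient is $1/3$ if $l\in Y$ and $-2/3$ otherwise.

Apply this signed combination to a mean-zero function of a single slot. The first two items together act as $I-P$ on slot $l$ and as zero on each helper. An item $(\delta,Y)$ acts as $P_\delta$ on the slots of $Y$ and as zero on the others. For each $\delta$, the coefficients of the sets containing $l$ sum to one, and those of the sets containing a given helper sum to zero. So the combination acts as $T$ on slot $l$ and as zero on every helper.

Let $R$ be the product of these combinations over all gadgets, with independent randomness. It is a signed combination of substitutions whose coefficients have absolute sum at most $(4t)^d$. Put $\tilde R=(T')^{\otimes L}R$.

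If $S$ misses the gadget of some $l$, then $RF^S$ does not depend on input slot $l$, and so $\tilde RF^S=0$. If $|S|\le|L|$ and $S$ meets every gadget, then $S$ consists of one slot from each. In that case $R$ acts factor by factor, and the result is zero unless $S=L$. Therefore
$$\tilde RF=\prod_{l\in L}(I-P_l^{\mathrm{pr}})F^L+\sum_{|S|>|L|}\tilde RF^S. \tag{6}$$

*Step 4: estimates.* On a uniform input, each substitution in $R$ generates $\mu_\kappa$ conditioned on one layout. By Jensen's inequality, $|F|\le1$, and the third assumption,
$$\|\tilde RF\|_2\le(4t)^d\bigl(d!\,t^dK^{-30}\bigr)^{1/2}\le K^{-14}.$$
By Lemma 8 and (5), the last sum in (6) has nuclear norm at most
$$2^d(12t)^ds^{-1/4}\nu\le\nu/2.$$

Let $Z=F^L-\prod_{l\in L}(I-P_l^{\mathrm{pr}})F^L$. By (6), $F^L$ equals $Z+\tilde RF$ minus that sum. Now (1) gives
$$\nu\le\sqrt{2^dK}\,\bigl(\|Z\|_2+K^{-14}\bigr)+\nu/2.$$
Since $\nu\ge K^{-9}$, we obtain $\|Z\|_2\ge K^{-10}$. Every Fourier term of $Z$ is also a term of some $P_l^{\mathrm{pr}}F$, so the claim follows from Parseval's identity. ∎

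## V. From Decompositions to Colorings

Suppose that $\operatorname{srank}(B)\le K$. We turn a sign decomposition into matrices that satisfy Proposition 9, and then into strategies for the repeated game.

### A. Scaling

Choose vectors in $\mathbb R^K$ for the rows and columns whose inner products are positive on the ones of $B$ and negative on its zeros. After a small perturbation, any $K$ row vectors are linearly independent, and so are any $K$ column vectors.

For each class $\mathbf u$, put the vectors of its columns into isotropic position. Call the resulting unit vectors $\psi(y)$.

A question $(\mathbf e,\mathbf v,\boldsymbol\xi)$ to the row player and pointers $(p,p',p'')$ define a *cell*. It consists of the rows with this class and these pointers such that, for all $i$ and $j$, the coordinate of $a_i$ at the endpoint of $e_j$ other than $v_j$ equals $\xi_{j,i}$. A cell is thus a coset of $H^d$, where
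$$H=G_{(\{v_1\},\dots,\{v_t\})}.$$
Put each cell into isotropic position separately, and call the resulting unit vectors $\phi(x)$. Cells and column classes have at least $3^t\ge K$ members, as required.

The important point is that $\phi$ does not depend on the column player's question, and $\psi$ does not depend on the row player's.

Now fix $\mathbf e,\mathbf v,\mathbf u$ that can occur together in the game, where $\mathbf u$ contains an edge. Let $G=G_{\mathbf u}$, so that $H\subseteq G\subseteq G_{\mathbf e}$. Consider the columns of class $\mathbf u$ and the rows of class $\mathbf e$ with $a\in G^d$. The cells for $\mathbf v$ partition these rows. Conditioned on $\mathbf e,\mathbf v,\mathbf u$, the question $\boldsymbol\xi$ selects a uniform coset of $H^d$ in $G^d$.

For each cell, undoing the two linear maps gives a matrix $\Theta$ such that
$$f(x,y)=\langle\Theta\phi(x),\psi(y)\rangle$$
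has the original signs. Scale $\Theta$ to have operator norm one. Then $|f|\le1$, and isotropy gives $\mathbb E f^2=\operatorname{tr}(\Theta^T\Theta)/K^2\ge K^{-2}$ on each cell. By (3), $f$ is negative with probability at most $1/Q$. Hence
$$\mathbb E f\ge K^{-2}-2/Q. \tag{7}$$

### B. Averaging

Choose the pointers $p',p''$ and the tables $g=(g_1,\dots,g_d)$ uniformly. Let $x_{p,a}$ be the row with pointers $(p,p',p'')$ and elements $a_i-g_i(p_i)$. Define
$$U(a)=\mathbb E_p\,\Theta\phi(x_{p,a}),$$
where $\Theta$ and $\phi$ belong to the cell of that row. Let $W(b,w)$ be the average of $\psi(y)$ over the columns with tables $g$ that satisfy $g_i'(p_i')=b_i$ and $g_q''(p_q'')=w_q$ for all $i,q$. Put
$$F_w(a,b)=\langle U(a),W(b,w)\rangle.$$

The vectors $U$ and $W$ have length at most one, so $F_w$ has entries in $[-1,1]$ and rank at most $K$. Each $F_w(a,b)$ is an average of entries of $f$ with contents $a+b$ and weights $w$.

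Let $\lambda_0$ and $\lambda_1$ be the uniform distributions on weight vectors whose sum is $0$ and $1$ modulo $Q$, respectively. Write $\kappa(w)=\lfloor\sum_qw_q/Q\rfloor$.

**Lemma 10.** *In expectation over $p',p'',g$ and $w\sim\lambda_0$:*

1. *the mean of $F_w$ is at least $K^{-2}-3/Q$;*
2. *$\|F_w^S\|_*$ is at most $3^d(r+1)s^{-|S|/2}$, for every $S$;*
3. *$\mathbb E_{\mu_{\kappa(w)}}|F_w|$ is at most $2^{r+2}/Q$.*

*Proof.* Let $U_I$ be the part of the Fourier expansion of $U$ whose characters are nontrivial exactly on the slots in $I$. Define $W_J$ likewise in the variable $b$.

*Rows.* Let $\alpha$ be nontrivial exactly on $I$. The coefficient of $\alpha$ in $U$ is the average over $p$ of the unshifted coefficient for $p$, multiplied by $\prod_i\alpha_i(-g_i(p_i))$. By pairwise independence, two such multipliers are orthogonal over $g$ unless their pointers agree on $I$. Summing over $\alpha$ gives
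$$\mathbb E\|U_I\|_2^2\le s^{-|I|}. \tag{8}$$

*Columns.* Let $E_q$ average over $w_q$. Write $W=\sum_{q=0}^rW^{(q)}$, where
$$W^{(0)}=\prod_{q=1}^r(1-E_q)W,\qquad W^{(q)}=E_q\prod_{1\le q'<q}(1-E_{q'})W\quad(q\ge1).$$
For $q\ge1$, the function $W^{(q)}$ does not depend on $w_q$ and has length at most $2^{q-1}$ everywhere.

First let $w$ be uniform. Then $W_J$ is the orthogonal projection of $\psi$ onto a space of functions of $g$ and the pointed table entries. These functions have mean zero in each entry $g_i'(p_i')$ with $i\in J$. With the other pointers fixed, the $s^{|J|}$ choices of $p'_J$ give mutually orthogonal spaces, by pairwise independence. The same reasoning applies to the weight tables. Bessel's inequality yields
$$\mathbb E\|W_J\|_2^2\le s^{-|J|},\qquad\mathbb E\|W_J^{(0)}\|_2^2\le s^{-|J|-r},\qquad\mathbb E\|W^{(0)}\|_2^2\le s^{-r}.$$
The first bound also holds for each $W_J^{(q)}$, which is an orthogonal projection of $W_J$.

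Now let $w\sim\lambda_0$ or $w\sim\lambda_1$. Any $r-1$ weights are still uniform, so the distribution of $W^{(q)}$ is unchanged for $q\ge1$. The mean squares for $q=0$ grow by a factor of at most $Q$. Since $Qs^{-r}=Q^{-2}$,
$$\mathbb E\|W_J\|_2^2\le(r+1)^2s^{-|J|},\qquad\mathbb E\|W^{(0)}\|_2^2\le Q^{-2}. \tag{9}$$

*First claim.* For uniform $w$, the expected mean of $F_w$ is $\mathbb Ef$, and $W^{(0)}$ contributes zero. Passing to $\lambda_0$ changes only that contribution, by at most $1/Q$ according to (9). Now use (7).

*Second claim.* We have $F_w^S=\sum_{I\cup J=S}\langle U_I,W_J\rangle$. There are at most $3^d$ terms, and each has nuclear norm at most $\|U_I\|_2\|W_J\|_2$. Apply Cauchy–Schwarz, (8), and (9).

*Third claim.* Let $\Psi(w)=\mathbb E_{\mu_{\kappa(w)}}F_w$. For $w\sim\lambda_0$, equation (4) shows that all entries averaged in $\Psi(w)$ are zeros of $B$, so they are negative. For $w\sim\lambda_1$ they are all positive, by (3). The quantity to be bounded is therefore
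$$-\mathbb E_{\lambda_0}\Psi\le\mathbb E_{\lambda_1}\Psi-\mathbb E_{\lambda_0}\Psi,$$
where the expectations include $p',p'',g$.

Split this difference according to $W=\sum_qW^{(q)}$. Since $b$ is uniform under every $\mu_\kappa$, (9) shows that $W^{(0)}$ contributes at most $2/Q$. For $q\ge1$, couple $\lambda_0$ with $\lambda_1$ by adding one to $w_q$ modulo $Q$. This leaves $W^{(q)}$ unchanged. It also leaves $\kappa(w)$ unchanged unless $w_q=Q-1$, which has probability $1/Q$. Thus $W^{(q)}$ contributes at most $2^q/Q$. The total is at most $2^{r+2}/Q$. ∎

Since $F_w\le1$, the first claim shows that the mean of $F_w$ is at least $1/(4K^2)$ with probability at least $1/(4K^2)$. By Markov's inequality and $Q=K^{33}$, the other two assumptions of Proposition 9 fail with probability $O(K^{-3})$. All three therefore hold with probability at least $K^{-3}$, and
$$\mathbb E\sum_l\|P_l^{\mathrm{pr}}F_w\|_2^2\ge K^{-23}. \tag{10}$$

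### C. The Strategies

For a character $\chi$ of $G$ or of $H$, let $\Pi_{l,\chi}$ be the orthogonal projection onto the functions that are multiplied by $\chi(c)$ when slot $l$ is shifted by an element $c$ of that group. For either group, these projections are mutually orthogonal and sum to the identity.

The players share a uniform slot $l$ and uniform pointers $p',p''$.

**Row player.** The player picks $p$ uniformly, which together with the question determines a cell. The answer is the character $\chi'$ of $H$ with probability $\|\Pi_{l,\chi'}\phi\|_2^2$, computed on that cell. These probabilities sum to one.

**Column player.** The player picks $g$ uniformly and $w\sim\lambda_0$. The answer is the character $\chi$ of $G_{\mathbf u}$ with probability $\|\Pi_{l,\chi}W(\cdot,w)\|_2^2$, and is arbitrary with the remaining probability.

**Proposition 11.** *If $\operatorname{srank}(B)\le K$, these strategies win the $t$-fold game with probability at least $K^{-24}$.*

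*Proof.* Fix $\mathbf e,\mathbf v,\mathbf u$ as above, and fix the shared randomness. For a character $\chi$ of $G$, let $\pi_\chi$ be the probability, over $\boldsymbol\xi$ and the row player's choices, that the row player answers $\chi|_H$. We claim that for every $g$,
$$\|\Pi_{l,\chi}U\|_2^2\le\mathbb E_{p,\boldsymbol\xi}\|\Pi_{l,\chi|_H}\Theta\phi\|_2^2\le\pi_\chi. \tag{11}$$

For the first inequality, use convexity in the average over $p$. The shifts by $g_i(p_i)$ preserve the norm and commute with $\Pi_{l,\chi}$, so they can be removed. The range of $\Pi_{l,\chi}$ lies in that of $\Pi_{l,\chi|_H}$, and the latter projection acts within each cell. The second inequality holds because $\Theta$ is constant on a cell and has operator norm one.

Extend the inner product bilinearly to complex vectors. Then
$$P_l^{\mathrm{pr}}F_w=\sum_{\chi\text{ proper}}\langle\Pi_{l,\chi}U,\Pi_{l,\chi}W\rangle,$$
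and the terms are orthogonal. By Cauchy–Schwarz and (11),
$$\|P_l^{\mathrm{pr}}F_w\|_2^2\le\sum_{\chi\text{ proper}}\pi_\chi\,\|\Pi_{l,\chi}W(\cdot,w)\|_2^2.$$

The players win whenever the column player answers a proper $\chi$ and the row player answers $\chi|_H$. So the expectation of the right-hand side is at most their conditional winning probability. By (10), that probability is at least $K^{-23}/d$. Finally, $\mathbf u$ contains an edge with probability $1-2^{-t}$. ∎

*Proof of Theorem 1.* The running time and the satisfiable case were established in Section III. If $\operatorname{rrank}(B)\le k^C$, then $\operatorname{srank}(B)\le k^C+1\le K$. By Proposition 11, the repeated game then has value at least $K^{-24}$. For an unsatisfiable formula its value is at most $K^{-25}$, so the formula must be satisfiable. ∎

## VI. Conclusions

The difficulty of rounding rank is not confined to finding the exact optimum. Unless P = NP, polynomially many spare dimensions do not remove it. A polynomial-time method with such a guarantee has to use some further property of the data.

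Several gaps remain. Our bound of $n^{c/\log\log n}$ falls short of the known $O(n/\log n)$ ratio, and we do not prove hardness for a ratio $n^{\Omega(1)}$. The obstacle to the latter is the size of the repeated game. Our constant $k$ is large and depends on $C$, so the theorem says nothing about matrices of rounding rank two or three. Finally, Corollary 3 allows $n^{2-\varepsilon}$ errors but not a fixed percentage. Can a matrix of rounding rank $k$ be efficiently reconstructed on most of its entries with rank polynomial in $k$?

## Appendix

### A. Proof of Lemma 6

We use induction on $t$, for all $m$ at once. The case $t=0$ is immediate. We may assume that all $m$ coefficients are nonzero.

Fixing the last coordinate gives six slices of $\Phi$. Each is a linear combination, with nonzero coefficients, of the same $m$ products on $\Omega^{t-1}$. If no slice vanishes identically, apply the induction hypothesis to each of them.

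If some slice vanishes identically, those $m$ products are linearly dependent. A nonzero slice, which exists because $\Phi\not\equiv0$, is then a combination of at most $m-1$ of them. By induction it is nonzero on at least a $6^{2-m}$ fraction of its domain. This is at least a $6^{1-m}$ fraction of $\Omega^t$. ∎
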